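# Presentation Order in Clustering via Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $\ell$ objects is to be clustered from the responses of $n$ crowd workers, each of whom remembers how they answered the last object of the same class. This paper asks how the order in which workers see the objects affects the cost of an approximately correct clustering. If all workers share one order and memory is the only source of information, no decoder beats random guessing until $n$ is of order $\log \ell$. If the workers are divided between two orders, a universal polynomial-time decoder attains error $\epsilon$ with $O(\log(1/\epsilon))$ workers for all large $\ell$, and this is order-optimal. If every worker sees a private random order, then for two equally likely classes and sufficiently weak memory we find the exact number of workers needed to beat random guessing, and attain it in polynomial time. This number is asymptotic to $27/(64\theta)$, where $\theta$ is the mutual information between a worker's successive responses to one class.

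## I. Introduction

Crowd workers do not answer each question afresh, and dependence between successive responses has been measured on real platforms [2]. Raman and Varshney [1] observed that this dependence can be put to use. If a response depends on the worker's last response to an object of the same class, then the pattern of dependence identifies the classes. This holds even when no single response says anything about its object.

Memory gives the employer a design choice that is irrelevant for memoryless workers: the order in which each worker sees the objects. In [1], a batch of workers shares one order and is decoded by itself, and for large $\ell$ a single batch is used. Exact clustering then takes roughly $\log\ell$ responses per object. For memoryless workers, [1] attributes this logarithm to the demand that every object be placed correctly.

Does the logarithm also disappear for workers with memory when some errors are tolerated? We show that the answer depends on the orders. With one order, the logarithm is needed even to do better than a coin. A second order removes it.

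### A. Prior Work

For workers who respond independently, the cost of a given per-object error rate does not grow with the number of objects [3]. The effects of task order have been studied experimentally [4], [5]. We know of no earlier analysis of approximate clustering, or of the joint decoding of several orders, for the workers of [1].

The responses of one worker are closely related to an interleaving of Markov chains. Work on deinterleaving recovers the component sources from a single sequence [6], [7]. Here the sources may be identical, and the interleaving pattern is the object of interest.

One-dimensional geometry is a known obstacle in community detection and synchronization, because a local error can exchange two communities from some point onward [8]–[10]. Our first converse uses this mechanism. Its exponent is the cycle mutual information of Cullina, Mittal, and Kiyavash [11]. Our two-order decoder combines the parent rule of [1] with the semidefinite method of Guédon and Vershynin [12].

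Our threshold for private orders is of Kesten–Stigum type [13]. Such a threshold is exact for the two-community block model [14]–[16]. Its algorithmic side is known for general models with independent observations of bounded arity [17]. These results do not cover a worker, whose responses form one observation of all $\ell$ labels. Exactness is also not automatic, since it can fail on hypertrees of large arity [18].

Our proofs borrow several techniques:

- local estimation from a few seed labels [19];
- reduction to a low-dimensional subspace [20];
- held-out data and Gaussian rounding [21];
- reduction to a tree [14] and comparison with erasure channels [18], [22];
- the exchange of two independent samples inside a region on whose boundary they agree [23].

### B. Main Contributions

We first study a common order, in a symmetric two-class model that includes the inertial workers of [1]. We show that no decoder beats chance with fewer than $(1-o(1))\log\ell/J$ workers, for an explicit $J$ (Theorem 1). The converse in [1] rules out only exact clustering.

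We then study two orders, for the general Markov workers of [1], any fixed number of classes, and arbitrary labels. A universal polynomial-time decoder has error at most $C(e^{-cn}+\ell^{-1/4})$ (Theorem 2). No choice of orders gives faster than exponential decay in general (Theorem 3).

Our main result concerns private random orders in the symmetric model. We define a quantity $\kappa$ from the responses of one worker, and show that a polynomial-time decoder beats chance whenever
$$(n-1)\kappa>1$$
(Theorem 4). For all sufficiently weak memory, no decoder does so otherwise (Theorem 5).

As the memory quality $\theta$ tends to zero, $J\sim\theta$ and $\kappa\sim 64\theta/27$. Shuffling therefore lowers the cost of beating chance from at least about $(\log\ell)/\theta$ workers to about $27/(64\theta)$. For strongly inertial workers, two workers are enough (Corollary 1).

## II. Model

### A. System

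There are $\ell$ objects with labels $T_1,\dots,T_\ell\in[\tau]$, and $n$ workers. Each worker responds once to every object, using a finite alphabet $\mathcal Y$. Worker $w$ sees object $\pi_w(u)$ at position $u$. The orders $\pi=(\pi_1,\dots,\pi_n)$ are chosen in advance, independently of the labels.

Given the labels and orders, workers are independent. The law of a worker's responses depends only on the sequence of labels shown. A decoder observes $\pi$ and all responses $\mathbf Y$, and outputs a partition of the objects. Logarithms are natural.

### B. Clustering Performance

**Definition 1 (Clustering Error).** The *error* $L$ of a partition is the fraction of pairs of objects on which it is wrong about whether the two labels are equal.

For independent uniform binary labels, written $\sigma_i\in\{\pm1\}$, any guess made without data has $\mathbb EL=1/2$.

**Definition 2 (Beating Chance).** For such labels, a sequence of decoders *beats chance* if $\limsup_{\ell\to\infty}\mathbb EL<1/2$.

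Deciding each pair optimally shows that every decoder satisfies
$$\mathbb EL\ \ge\ \frac12-\frac1{2\ell(\ell-1)}\sum_{i\ne j}\mathbb E\big|\mathbb E[\sigma_i\sigma_j\mid\mathbf Y,\pi]\big|.\tag{1}$$

### C. Workers

Let $Y_u$ be a worker's response at position $u$. The *parent* $\tilde u$ of $u$ is the latest earlier position holding an object of the same class, if there is one. As in [1], workers are *Markov* if $Y_u$ is conditionally independent of the earlier responses given $(Y_{u-1},Y_{\tilde u})$.

The following special case isolates the information carried by memory.

**Definition 3 (Symmetric Model).** The labels $\sigma_i$ are independent and uniform on $\{\pm1\}$. A worker's responses to the two classes form two independent stationary Markov chains with a common kernel $W$. The kernel has positive entries, stationary law $\mu$, and rows that are not all equal.

Write
$$g(z,y)=\frac{W(y|z)}{\mu(y)}-1,\qquad \rho=\max|g|,\qquad \chi^2=\mathbb E_{\mu\otimes\mu}[g^2],\qquad \alpha=\min(1+g).$$
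The function $g$ has $\mu$-mean zero in each argument. One worker's likelihood is
$$\prod_u\mu(y_u)\prod_{u\text{ with a parent}}\big(1+g(y_{\tilde u},y_u)\big).\tag{2}$$
Changing one label removes at most three factors from the second product and inserts at most three.

The *inertial* workers of [1] have $\mathcal Y=\{\pm1\}$ and $g(z,y)=\rho zy$. *Weak memory* refers to the limit $\rho\to0$ with $\mu$ fixed.

**Lemma 1.** Fix the labels and an order in the symmetric model. Take $k$ intervals of positions, any two separated by at least $m$ objects of each class. A worker's responses on these intervals are within total variation distance $2k(1-\alpha)^m$ of being independent.

*Proof:* Since $W(y|z)\ge\alpha\mu(y)$, two copies of the chain can be coupled to merge with probability at least $\alpha$ at each step. In each gap, couple each class's chain with an independent stationary copy. ∎

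## III. A Common Order

Consider the symmetric model with all workers seeing the objects in the order $1,\dots,\ell$.

### A. Task Difficulty

Take a pair of objects of different classes, followed by another such pair. The decoder must decide how to match the two pairs. That is, it must test between
$$\mu(z)\mu(z')W(y|z)W(y'|z')\quad\text{and}\quad\mu(z)\mu(z')W(y|z')W(y'|z).\tag{3}$$

**Definition 4 (Matching Exponent).**
$$J=-\log\sum_{z,z'}\mu(z)\mu(z')\Big(\sum_y\sqrt{W(y|z)W(y|z')}\Big)^2.$$

This is the Bhattacharyya distance between the laws in (3). Exchanging $y$ and $y'$ exchanges the two laws, so $J$ is also their Chernoff information. By Chernoff's theorem [24], the Bayes error from $n$ independent samples is $e_n=e^{-n(J+o(1))}$.

Taylor expansion gives $J\sim\chi^2/2$ under weak memory. For inertial workers, $J=-\log(1-\rho^2/2)$.

### B. Lower Bound on Sample Complexity

**Theorem 1.** Fix $W$ and $\delta\in(0,1)$. With a common order and $n\le(1-\delta)\log\ell/J$, every decoder has $\mathbb EL\ge1/2-o(1)$, even if it knows $W$.

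*Proof:* The products $b_k=\sigma_{k-1}\sigma_k$ are independent and uniform, and they determine the likelihood. Let $G=\lceil\ell^{\delta/4}\rceil$. Call the positive multiples $k<\ell$ of $G$ *checkpoints*, and call a checkpoint *open* if $b_{k-1}=b_{k+1}=-1$. Reveal every $b_k$ except those at open checkpoints.

At an open checkpoint, each of $\{k-2,k-1\}$ and $\{k,k+1\}$ contains both classes. Thus $b_k$ affects only the parents of $k$ and $k+1$. By (2), the hidden bits are independent under the posterior, and the posterior of each is that of the test (3).

Let $v_k$ be the absolute value of the posterior mean of $b_k$, so that $v_k=1$ at a checkpoint that is not open. Then $v_k$ is a function of the labels and responses at positions $k-2,\dots,k+1$, and $\mathbb Ev_k=1-e_n/2$. Jensen's inequality gives
$$\mathbb E\big|\mathbb E[\sigma_i\sigma_j\mid\mathbf Y]\big|\le\mathbb E\prod_{\text{checkpoints }k\in(i,j]}v_k.\tag{4}$$

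With probability $1-o(1)$, every gap between these groups of four positions holds at least $G/3$ objects of each class. By Lemma 1, the $v_k$ are within total variation distance $2n\ell(1-\alpha)^{G/3}+o(1)=o(1)$ of being independent.

Since $e_n$ is nonincreasing in $n$, we have $e_n\ge\ell^{-1+\delta-o(1)}$. If $j-i\ge\ell^{1-\delta/4}$, the product in (4) has at least $\ell^{1-\delta/2}/2$ factors. Its mean is therefore at most $\exp(-\ell^{\delta/2-o(1)})+o(1)$. All but a vanishing fraction of pairs are this far apart, and (1) completes the proof. ∎

## IV. Two Orders

We now allow general Markov workers, $\tau$ classes, and any fixed labels. Half of the $n\ge2$ workers, rounded down, see the order $1,\dots,\ell$. The others share one uniformly random order. The first order is used to form small groups of objects, and the second to join them.

### A. Task Difficulty

**Definition 5 (Memory Quality).** The *memory quality* is
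$$\theta=\inf I(Y_u;Y_{\tilde u}\mid Y_{u-1},Y_v),$$
where the infimum is over all label sequences and all positions $\tilde u<v<u$.

Let $I_{uv}=I(Y_u;Y_{u-1},Y_v)$. As observed in [1], the Markov property and the chain rule give
$$I_{u\tilde u}-I_{uv}=I(Y_u;Y_{\tilde u}\mid Y_{u-1},Y_v)\ge0\qquad(v<u).\tag{5}$$
Thus $\theta$ plays the role of $2\theta_m$ in [1], with the two informations compared at the same position.

We assume $\theta>0$. In the symmetric model $\theta=I(Y_u;Y_{\tilde u})$, and $\theta\sim\chi^2/2$ under weak memory.

### B. Clustering Algorithm

Let $\hat I_{uv}$ be the empirical value of $I_{uv}$ among the workers sharing an order. Search the $r$ positions preceding $u$. Let $\hat u$ be the latest $v$ among them for which $\hat I_{uv}$ is within $\theta/2$ of the largest value found. Call $u$ a *mistake* if it has no parent or if $\hat u\ne\tilde u$.

**Lemma 2.** There are $c,C>0$, depending only on $\theta,\tau,|\mathcal Y|$, such that for $r=\lceil e^{cn}\rceil$ the expected number of mistakes in either order is at most $\delta\ell$, where $\delta=C(e^{-cn}+1/\ell)$.

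*Proof:* Among any $r$ consecutive positions, at most one per class lacks a parent within distance $r$. There are thus at most $\tau\lceil\ell/r\rceil$ such positions.

At any other position, suppose that all the estimates are accurate to within $\theta/5$. By (5), $\hat I_{u\tilde u}$ is within $2\theta/5$ of the maximum, and every later $v$ falls short of the maximum by at least $3\theta/5$. Hence $\hat u=\tilde u$.

Mutual information is uniformly continuous on distributions over $\mathcal Y^3$. By Hoeffding's inequality, each estimate therefore fails with probability at most $C'e^{-2cn}$ for suitable $c,C'$. A union bound over the at most $r$ estimates finishes the proof. ∎

**Algorithm 1: Clustering with two orders**

1. Cut the first order into blocks of length $B=\lceil\delta^{-1/2}\rceil$. Join $u$ to $\hat u$ whenever both lie in one block. Call the connected components *cells*.
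2. For $k\le k_0=\lfloor\ell/2\rfloor$, let $a_k,b_k$ be the objects at positions $2k-1,2k$ of the second order. Set $\hat s_k=1$ if the estimated parent of position $2k$ is $2k-1$, and $\hat s_k=-1$ otherwise.
3. Let $\mathcal X$ be the set of positive semidefinite $X\in[0,1]^{\ell\times\ell}$ with $X_{ij}=1$ whenever $i,j$ share a cell, including $i=j$. Find $\hat X\in\mathcal X$ maximizing $\hat\Gamma(X)=k_0^{-1}\sum_k\hat s_kX_{a_kb_k}$.
4. Apply correlation clustering (Appendix A) to the graph with edges $\{ij:\hat X_{ij}>1/2\}$.

### C. Consistency of Universal Clustering

**Theorem 2.** There are $c,C>0$, depending only on $\theta,\tau,|\mathcal Y|$, such that for every label sequence Algorithm 1 runs in polynomial time and satisfies
$$\mathbb EL\le C\big(e^{-cn}+\ell^{-1/4}\big).$$

*Proof:* We may assume $\delta\le1$. Let $X^*_{ij}=\mathbf 1\{T_i=T_j\}$ and $s_{ij}=2X^*_{ij}-1$. Let $\|X\|$ be the average of $|X_{ij}|$ over $i\neq j$, and let $\Gamma(X)$ be the average of $s_{ij}X_{ij}$ over $i\ne j$. For entries in $[0,1]$, we have $\Gamma(X^*)-\Gamma(X)=\|X-X^*\|$. Hence, for every $X^\circ\in\mathcal X$,
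$$\|\hat X-X^*\|\le\|X^\circ-X^*\|+2\sup_{\mathcal X}|\hat\Gamma-\Gamma|.\tag{6}$$

Give each object the true label of the first object in its cell, and let $X^\circ$ be the resulting cluster matrix. Labels change only in blocks that contain a mistake. Thus $\mathbb E\|X^\circ-X^*\|\le2B\delta$.

The first object of a cell is either a mistake or the first of its class in its block. The number $M$ of cells therefore satisfies
$$\mathbb EM/\ell\le\delta+\tau/B+\tau/\ell=O(\sqrt\delta).$$

Let $\tilde\Gamma$ be $\hat\Gamma$ with $s_{a_kb_k}$ in place of $\hat s_k$. These signs differ only at mistakes, and $k_0\ge\ell/3$. Hence $\mathbb E\sup_{\mathcal X}|\hat\Gamma-\tilde\Gamma|\le6\delta$.

Now condition on the cells, which are independent of the second order. Each $X\in\mathcal X$ is the Gram matrix of unit vectors that are constant on cells. Grothendieck's inequality gives
$$\sup_{\mathcal X}|\tilde\Gamma-\Gamma|\le2\max_{y,z}\,(\tilde\Gamma-\Gamma)(yz^{\mathsf T}),$$
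where the maximum is over the $4^M$ pairs of sign vectors that are constant on cells. Each term has mean zero, and a transposition in the second order changes it by at most $12/\ell$. By Appendix A, it is sub-Gaussian with variance proxy $144/\ell$. The expected maximum is thus at most $20\sqrt{M/\ell}$.

Substituting these bounds in (6) gives $\mathbb E\|\hat X-X^*\|=O(\delta^{1/4})$. The graph in Step 4 is within $2\|\hat X-X^*\|$ of $X^*$, and the output is within four times that distance of the graph. Hence $L\le10\|\hat X-X^*\|$, and the bound follows after renaming constants. It suffices to solve the semidefinite program to additive accuracy $1/\ell$, which takes polynomial time. ∎

Thus $O(\log(1/\epsilon))$ workers give error $\epsilon$ for all large $\ell$. The decoder needs only $\tau$, the alphabet, and a positive lower bound on $\theta$. If no such bound is known, a trial value that decreases slowly enough with $n$ still gives $\lim_n\limsup_\ell\mathbb EL=0$.

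### D. Lower Bound on Sample Complexity

**Theorem 3.** In the symmetric model, let $\omega=\max(1+g)/\alpha$. For any orders and any decoder, $\mathbb EL\ge1/(1+\omega^{3n})$.

*Proof:* Changing one label changes the joint likelihood by a factor of at most $\omega^{3n}$. Even given all other labels, each value of $\sigma_i$ has posterior probability at least $1/(1+\omega^{3n})$. The same is then true of $\sigma_i\sigma_j$. ∎

Further orders can therefore improve only the constant in the cost $\Theta(\log(1/\epsilon))$.

## V. Private Orders

We return to the symmetric model and give the workers independent uniformly random orders. The number $n$ is fixed as $\ell\to\infty$.

### A. Task Difficulty

Consider one worker on a two-sided sequence of independent uniform labels $(\sigma_s)_{s\in\mathbb Z}$, with responses $Y=(Y_s)_{s\in\mathbb Z}$.

**Definition 6 (Susceptibility).** The *susceptibility* of the workers is
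$$\kappa=\sum_{s\ne0}\mathbb E\big[\mathbb E[\sigma_0\sigma_s\mid Y]^2\big].$$

Let $c_s=\mathbb E[\sigma_0\sigma_s\mid Y_{-r},\dots,Y_r]$ and $\kappa_r=\sum_{0<|s|\le r}\mathbb Ec_s^2$. These are finite computations from $W$. Martingale convergence gives $\kappa_r\uparrow\kappa$.

The *window* of an object in an order consists of the $2r+1$ positions centered on it. Its four *pads* are the nearest responses to each class on each side of the window, tagged by class.

The *depth-$d$ neighborhood* of an object is built as follows. Open its $n$ windows. For each further object met at depth less than $d$, open its windows in the $n-1$ orders other than the one in which it was met.

**Lemma 3.** Fix $n,r,d$. The neighborhood of a given object is within total variation distance $o(1)$ of the following *tree model*:

- The objects are distinct and have independent uniform labels.
- The positions of the window centers are independent and uniform.
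- Given the labels, the windows generate their responses and pads independently, each as in the two-sided sequence.

The neighborhoods of two given objects are asymptotically disjoint and independent. With probability $1-o(1)$, windows in the same order are separated from each other, and from the ends, by objects of both classes.

*Proof:* Expose entries of the orders only as they are needed. Boundedly many are exposed, each uniform over the unused values. With probability $1-O(\ell^{-1/2})$, no object is met twice, and windows are at least $\sqrt\ell$ positions from each other and from the ends.

With probability $1-o(1)$, all pads lie within $\log\ell$ positions of their windows, and the gaps between padded windows hold at least $\sqrt\ell/4$ objects of each class. Now apply Lemma 1. The same argument applies to two roots. ∎

### B. Clustering Algorithm

Above the threshold, linear message passing amplifies a few known labels into an informative estimate. The decoder knows no labels. However, the estimate is linear in those few labels, so it lies in a known subspace of small dimension. We search this subspace using a small set of held-out responses.

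Suppose $(n-1)\kappa>1$. Choose $r$ and $\gamma\in(0,1)$ such that
$$\Lambda=(1-\gamma)(n-1)\kappa_r>1.$$
Let $h=2\lfloor\gamma\ell/2\rfloor$, and let $H$ be the set of the last $h$ objects shown to worker 1. A window of any worker is *usable* if it lies within the first $\ell-h$ positions. On $\mathbb R^H$, write
$$\langle x,x'\rangle=\frac1h\sum_ix_ix_i',\qquad|x|_k^k=\frac1h\sum_i|x_i|^k.$$
The constants $R,\eta,d,K$ are chosen below.

**Algorithm 2: Clustering with private orders**

1. Make each object a *seed* independently with probability $\eta$. For a real vector $z$ indexed by the seeds, set $m^0_{i\to w}=z_i/\eta$ at seeds and $m^0_{i\to w}=0$ elsewhere. Define
$$m^{k+1}_{i\to w}=\frac1\Lambda\sum_{w'\ne w}\ \sum_{0<|s|\le r}c_s\,m^k_{j\to w'}.$$
The outer sum is over orders in which the window of $i$ is usable. The weight $c_s$ is evaluated on that window, and $j$ is the object at offset $s$.
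2. Compute the image $\mathcal U\subseteq\mathbb R^H$ of the linear map $z\mapsto(m^d_{i\to1})_{i\in H}$.
3. Split the last $h$ positions of worker 1 into consecutive pairs, with objects $(a_k,b_k)$ and responses $(y_k,y'_k)$. Define a symmetric matrix $A$ by
$$x^{\mathsf T}Ax=\frac4{h\chi^2}\sum_{k=1}^{h/2}g(y_k,y_k')\,x_{a_k}x_{b_k}-\langle\mathbf 1,x\rangle^2.$$
4. Find $\hat X$ maximizing $\operatorname{tr}(AX)$ over positive semidefinite $X$ with range in $\mathcal U$ and $h^{-1}\sum_iX_{ii}^2\le R$.
5. Draw $x\sim\mathcal N(0,\hat X)$, and clip its entries to $[-K,K]$ to obtain $\bar x$. Cluster by independent signs $\hat\sigma_i$, with mean $\bar x_i/K$ on $H$ and mean zero elsewhere.

### C. Performance of the Algorithm

We first show that $\mathcal U$ contains an informative vector.

**Lemma 4.** There is $R\ge1$, not depending on $\eta$, with the following property. Fix any $\eta\in(0,1)$ and any sufficiently large $d$. Let $m\in\mathcal U$ be the vector obtained from $z_i=\sigma_i$. Then, in probability, $\langle\sigma,m\rangle\to1$ and $|m|_4^4$ converges to a constant smaller than $R$.

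*Proof:* Work in the tree model. Write a message as $m^k=\sigma+\zeta^k$, where $\sigma$ is the sender's label. Index its $D=2r(n-1)$ children by $j$, with weight $c_j=0$ in unusable windows. Then $|c_j|\le1$, $\mathbb E\sum_jc_j^2=\Lambda$, and
$$\zeta^{k+1}=\frac1\Lambda\sum_jc_j\zeta_j^k+\Big(\frac1\Lambda\sum_jc_j\sigma_j-\sigma\Big).$$

Symmetry under negating all labels gives
$$\mathbb E[c_s\sigma_s\mid\sigma_0]=\sigma_0\,\mathbb E[c_s\sigma_0\sigma_s]=\sigma_0\,\mathbb Ec_s^2.$$
By induction, $\mathbb E[\zeta^k\mid\sigma]=0$. The same symmetry shows that $|\zeta^k|$ is independent of $\sigma$.

Given the weights and the children's labels, the $\zeta_j^k$ are independent and centered. The term in parentheses is at most $D+1$ in absolute value. Expanding the second and fourth moments of the first sum gives
$$\begin{aligned}\|\zeta^{k+1}\|_2&\le\Lambda^{-1/2}\|\zeta^k\|_2+D+1,\\ \|\zeta^{k+1}\|_4&\le\Lambda^{-3/4}\|\zeta^k\|_4+2\sqrt D\,\|\zeta^k\|_2+D+1.\end{aligned}$$
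Since $\Lambda>1$, $\limsup_k\|\zeta^k\|_4$ has a bound that does not depend on $\eta$. This determines $R$.

For fixed $\eta$ and $d$, the messages are bounded. In the tree model, $(\sigma_i,m^d_{i\to1})$ is independent of the position of $i$ in order 1. Lemma 3 and Chebyshev's inequality therefore show that the averages over $H$ converge to the tree expectations. ∎

The next lemma, proved in Appendix B, shows that the held-out responses evaluate all of $\mathcal U$ at once.

**Lemma 5.** For every $\epsilon\in(0,1)$ there is $\eta>0$, not depending on $d$, such that with probability $1-o(1)$,
$$\big|x^{\mathsf T}Ax-\langle\sigma,x\rangle^2\big|\le\epsilon|x|_4^2\qquad\text{for all }x\in\mathcal U.$$

**Theorem 4.** If $(n-1)\kappa>1$, then Algorithm 2 beats chance in time polynomial in $\ell$. Moreover, for any compact set of positive kernels satisfying this inequality, a single polynomial-time decoder beats chance on all of them.

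*Proof:* Take $R$ from Lemma 4, and set $\epsilon=1/(12\sqrt R)$ and $K=4\sqrt{3R}$. Then take $\eta$ from Lemma 5, and finally $d$ from Lemma 4.

With probability $1-o(1)$, the matrix $mm^{\mathsf T}$ is feasible and $\operatorname{tr}(A\hat X)\ge1-\epsilon\sqrt R-o(1)$. The Gaussian vector $x$ lies in $\mathcal U$ and satisfies $\mathbb E_x|x|_4^4\le3R$. Lemma 5 thus gives
$$\mathbb E_x\langle\sigma,x\rangle^2\ge\operatorname{tr}(A\hat X)-\epsilon\sqrt{3R}\ge\tfrac34-o(1)\ge\tfrac9{16}.\tag{7}$$

Also $\mathbb E_x|x-\bar x|_2^2\le3R/K^2=1/16$. Minkowski's inequality gives $\mathbb E_x\langle\sigma,\bar x\rangle^2\ge1/4$.

Let $q=\ell^{-1}\sum_i\sigma_i\hat\sigma_i$. Its mean over the random signs is $h\langle\sigma,\bar x\rangle/(\ell K)$, and $L=(1-q^2)/2+O(1/\ell)$. Hence
$$\limsup_{\ell\to\infty}\mathbb EL\le\frac12-\frac{\gamma^2}{8K^2}.$$
Step 4 is a semidefinite program, and additive accuracy $o(1)$ suffices.

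For the second claim, keep the decoder for $W$ fixed and let the true kernel be $W'$. The limits in Lemma 4 are continuous in $W'$. In Appendix B the constants are locally uniform, and the mean of $x^{\mathsf T}Ax$ moves by at most $o(1)|x|_2^2$ as $W'\to W$. The final bound in (7) therefore holds, with probability tending to one, throughout a ball around $W$.

Cover the compact set by finitely many such balls with their radii halved. Adjacent responses of one worker have law $\frac12\mu(z)(W(y|z)+\mu(y))$. By Lemma 1, their empirical frequencies give a consistent estimate of the kernel. We can thus select a ball that contains the true kernel with probability $1-o(1)$. There are only finitely many decoders, so (7) holds simultaneously for all those whose ball contains the true kernel. ∎

**Corollary 1.** Inertial workers with private orders beat chance if
$$n>1+\frac{(1-\rho)(3+\rho)}{2\rho^2}.$$
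In particular, two workers suffice when $0.73\le\rho<1$.

*Proof:* For $s\ge1$, conditioning on the labels gives $\mathbb E[\sigma_0\sigma_sY_0Y_s]=\frac\rho2\big(\frac{1+\rho}2\big)^{s-1}$. By the Cauchy–Schwarz inequality, its square is a lower bound on the terms $\pm s$ of $\kappa$. Summing gives $\kappa\ge2\rho^2/((1-\rho)(3+\rho))$. ∎

By Theorem 1, no fixed number of these same workers beats chance with a common order.

### D. Lower Bound on Sample Complexity

We now measure what one worker reveals about a label when some other labels are known. In the two-sided sequence, for $S\subseteq\mathbb Z\setminus\{0\}$, let
$$F(S)=\mathbb E\big[\mathbb E[\sigma_0\mid Y,\sigma_S]^2\big].$$
This is increasing in $S$. By symmetry, $F(\emptyset)=0$ and $\kappa=\sum_{s\ne0}F(\{s\})$.

Let $E_r=\{s:|s|>r\}$, and let $S_p$ contain each nonzero integer independently with probability $p$. Define
$$f(p)=\mathbb EF(S_p),\qquad f_r(p)=\mathbb EF(S_p\cup E_r).$$
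Given $\sigma_{E_r}$, the posterior on $[-r,r]$ depends on $Y$ only through the window and its pads, by (2). Thus $f_r$ describes one window of the tree model.

The next two lemmas are proved in Appendices C and D.

**Lemma 6.** There are absolute constants $C$ and $\beta<1$ such that, for $\rho\le1/2$, all $S$, and all $r\ge0$,
$$0\le F(S\cup E_r)-F(S)\le C\rho^2\beta^r.$$

**Lemma 7.** For $\rho\le1/2$, $f$ is twice continuously differentiable on $[0,1]$, and $f'(0)=\kappa$. Under weak memory,
$$\frac{f(p)}{\chi^2}\longrightarrow\frac{96p}{(9-p^2)^2}$$
uniformly on $[0,1]$, together with its first two derivatives. In particular, $\kappa\sim\frac{32}{27}\chi^2$.

A binary-input channel is *symmetric* if an involution of its outputs exchanges the two conditional laws. Its *strength* is $\mathbb E[\mathbb E[\sigma\mid O]^2]$, for a uniform input $\sigma$ and output $O$. The following comparison is known [18], [22], and we include its short proof.

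**Lemma 8.** Let $U$ be bounded and jointly distributed with $Z$ and signs $\sigma_1,\dots,\sigma_k$. Observe the signs through independent symmetric channels of strength at most $p$, with outputs $O_1,\dots,O_k$. Replace each channel by one that reveals its input with probability $p$ and otherwise erases it. Then $\mathbb E[\mathbb E[U\mid Z,O_1,\dots,O_k]^2]$ does not decrease.

*Proof:* Replace one channel at a time, conditioning on $Z$ and the other outputs. The conditional mean of $U$ given $\sigma_s$ is affine in $\sigma_s$. It therefore suffices to compare the variances of the posterior mean of $\sigma_s$.

Let $v$ be the mean of $\sigma_s$ before $O_s$ is seen. A symmetric channel is equivalent to a binary symmetric channel with an observed random correlation $\vartheta$, where $\mathbb E\vartheta^2$ is the strength. The variance is
$$\mathbb E\,\frac{\vartheta^2(1-v^2)^2}{1-\vartheta^2v^2}\le p(1-v^2).$$
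The erasure channel attains the right side. ∎

**Theorem 5.** For every positive $\mu$ there is $\rho_0>0$ with the following property. If $\rho\le\rho_0$ and $(n-1)\kappa\le1$, then with private orders every decoder has $\mathbb EL\ge1/2-o(1)$, even if it knows $W$.

*Proof:* We first show that
$$\Psi(p):=1-(1-f(p))^{n-1}<p\qquad(0<p\le1).\tag{8}$$
Let $\phi=-\kappa^{-1}\log(1-f)$, so that $\phi(0)=0$ and $\phi'(0)=1$. By Lemma 7, as $\rho\to0$, $\phi''$ converges uniformly to the second derivative of $p(1-p^2/9)^{-2}$. That derivative is
$$\sum_{k\ge1}\frac{(k+1)(2k+1)}{9^k}\,2k\,p^{2k-1}\le\sum_{k\ge1}2k\,p^{2k-1}\le\frac1{(1-p)^2}-1.$$
For small enough $\rho$, we therefore have $\phi''(p)<(1-p)^{-2}$ on $[0,1)$. Integrating twice gives $\phi(p)<-\log(1-p)$ on $(0,1)$. Since $(n-1)\kappa\le1$, this proves (8) for $p<1$. At $p=1$, it holds because $f(1)<1$.

Next consider the tree model, with all responses, pads, and leaf labels observed. Let $p_k$ be the strength of the channel from a non-root object at height $k$ to the observations below it. Thus $p_0=1$. This channel is symmetric under negating the leaf labels and exchanging the class tags of the pads. So is the channel through any single window.

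By Lemma 8, the channel through one window of an object at height $k+1$ has strength at most $f_r(p_k)$. The object's windows are independent given its label. Applying Lemma 8 again, with all signs equal to that label, gives
$$p_{k+1}\le\Psi_r(p_k),\qquad\Psi_r=1-(1-f_r)^{n-1}.$$
In the same way, the strength at the root is at most $nf_r(p_{d-1})$.

Fix $\epsilon>0$. Each $\Psi_r$ is nondecreasing, and $\Psi_r\to\Psi$ uniformly by Lemma 6. By (8), for large $r$ the difference $p-\Psi_r(p)$ has a positive minimum on $[\epsilon,1]$. Hence $p_k\le\epsilon$ for all large $k$. For large $d$, the root strength is then at most $n(f(\epsilon)+C\rho^2\beta^r)$. This can be made arbitrarily small.

Finally, fix objects $i\ne j$ in the finite system. Reveal all labels except those of the non-leaf objects in the neighborhood of $i$. With probability $1-o(1)$, this reveals $\sigma_j$, and the neighborhood is as in Lemma 3.

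Every appearance of an unrevealed object then lies in an opened window, and the windows are separated by known objects of both classes. By (2), the posterior of $\sigma_i$ equals the root posterior in the tree model. Jensen's inequality now bounds $\mathbb E[\mathbb E[\sigma_i\sigma_j\mid\mathbf Y,\pi]^2]$ by the root strength plus $o(1)$. It therefore tends to zero, and (1) applies. ∎

**Corollary 2.** For $\rho\le\rho_0(\mu)$, the least number of workers that beats chance with private orders is exactly $N^*=\lfloor1/\kappa\rfloor+2$. Under weak memory,
$$N^*\sim\frac{27}{32\chi^2}\sim\frac{27}{64\,\theta}.$$

*Proof:* Combine Theorems 4 and 5 with Lemma 7. ∎

For inertial workers this is $27/(32\rho^2)$. The bound in Corollary 1, which uses only whether two responses agree, is asymptotically larger by a factor of $16/9$.

## VI. Conclusion

For workers with memory, presentation order determines how the cost of approximate clustering scales. A common order can require logarithmically many workers before the clustering is better than a guess. Two orders make the cost independent of the number of objects, for any Markov workers of positive memory quality. Private orders lead to a Kesten–Stigum threshold that is attained in polynomial time.

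The achievability of that threshold holds for every kernel in the symmetric model. Its converse is proved only for $\rho\le\rho_0$, and we have not computed $\rho_0$. It remains open whether the threshold is exact for strong memory, and what replaces it for more than two classes. Orders chosen adaptively from earlier workers' responses are also left for future study.

## Appendix A: Standard Tools

1. *Azuma's inequality* [25]. If a martingale has $k$ increments, each bounded by $a$ in absolute value, then its total increment $Z$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2ka^2/2}$. The same bound holds for a centered function of a uniform permutation of $k$ items, if each transposition changes the function by at most $a$.
2. *Grothendieck's inequality* (see [12]). For a real matrix $N$ and unit vectors $u_a$,
$$\Big|\sum_{a,b}N_{ab}\,u_a^{\mathsf T}u_b\Big|\le2\max_{y_a,z_b\in\{\pm1\}}\sum_{a,b}N_{ab}\,y_az_b.$$
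3. *Correlation clustering* [26]. A partition disagrees with a graph on each edge it separates and each non-edge it joins. A partition with at most four times the minimum number of disagreements can be found in polynomial time.

## Appendix B: Proof of Lemma 5

Condition on the labels, the seeds, all data of workers $2,\dots,n$, and the first $\ell-h$ objects and responses of worker 1. This fixes $H$ and $\mathcal U$. The order within $H$ is still uniform, and the remaining responses continue the two Markov chains. With probability $1-o(1)$, $\dim\mathcal U\le2\eta\ell$.

Let $\Delta(x)=x^{\mathsf T}Ax-\langle\sigma,x\rangle^2$. This quadratic form satisfies $|\Delta(x)|\le C_0|x|_2^2$, where $C_0=2\rho/\chi^2+2$. It is therefore $2C_0$-Lipschitz on the unit ball of $|\cdot|_2$. Put $t=\epsilon/(4C_0+1)$.

First fix $x$ with entries bounded by $1/t$. Changing one response changes $\Delta(x)$ by $O(1/(ht^2))$. Two chains started from different values can be coupled to differ in at most $1/\alpha$ steps on average. Thus, given the order, exposing the responses one at a time gives a martingale with increments $O(1/(ht^2))$.

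Coupling with stationary chains shows that the mean of $\Delta(x)$ given the order is within $O(1/(ht^2))$ of
$$\frac2h\sum_k(1+\sigma_{a_k}\sigma_{b_k})x_{a_k}x_{b_k}-\langle\mathbf 1,x\rangle^2-\langle\sigma,x\rangle^2.$$
Here we used that the stationary mean of $g(y_k,y_k')$ is $\chi^2$ for equal labels and zero otherwise. Over the random order, the displayed expression has mean $O(1/(ht^2))$. A transposition changes it by $O(1/(ht^2))$.

Two applications of Azuma's inequality give, for large $h$,
$$\Pr[|\Delta(x)|>t]\le4e^{-ct^6h},$$
where $c>0$ depends only on $W$.

The set $\{x\in\mathcal U:|x|_4\le1\}$ has a $t$-net in $|\cdot|_4$ of size at most $(3/t)^{2\eta\ell}$. Clipping a net point at $\pm1/t$ moves it by at most $t$ in $|\cdot|_2$. Choose $\eta$ such that $2\eta\log(3/t)<ct^6\gamma/2$. With probability $1-o(1)$, all clipped net points then have $|\Delta|\le t$.

Every point of the set is within $2t$ of a clipped net point in $|\cdot|_2$. Hence $|\Delta|\le t+4C_0t=\epsilon$ on the set. Homogeneity finishes the proof. ∎

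## Appendix C: Proof of Lemma 6

Given $Y$ and the labels outside a finite interval, the labels inside have law proportional to the product of those factors in (2) that depend on them. Changing one label changes this weight by a factor of at most $((1+\rho)/(1-\rho))^3\le27$. In particular,
$$V(\sigma):=\mathbb E[\sigma_0\mid Y,\sigma_{\mathbb Z\setminus\{0\}}]\quad\text{satisfies}\quad|V|\le\tanh(3\operatorname{artanh}\rho)\le3\rho.$$

Let $\psi=\mathbb E[\sigma_0\mid Y,\sigma_{S\cup E_r}]$. It is a conditional mean of $V$, so $|\psi|\le3\rho$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(Y,\sigma_S)$. The tower property gives
$$F(S\cup E_r)-F(S)=\mathbb E\big[\psi\,(V(\sigma)-V(\sigma'))\big].\tag{9}$$

Call two adjacent positions a *cut* if both $\sigma$ and $\sigma'$ equal $(+1,-1)$ there. In either configuration, no position to the right of a cut has its parent to the left of that cut. Let $\mathcal E$ be the event that both $[-r,-1]$ and $[1,r]$ contain a cut.

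On $\mathcal E$, exchange $\sigma$ and $\sigma'$ between the nearest cuts on the two sides of zero. This map has three properties:

- It preserves the set of cuts, so it is an involution.
- It fixes the labels of both copies on $S\cup E_r$, so it fixes $\psi$.
- It preserves the product of the two weights, because each weight factors at the cuts and the map exchanges the middle factors.

Given $Y$, the value of $V$ depends only on the nearest position of each class on each side of zero. The map therefore exchanges $V(\sigma)$ and $V(\sigma')$. Thus $\mathcal E$ contributes zero to (9), and (9) is at most $18\rho^2\Pr[\mathcal E^c]$.

Take $\lfloor r/2\rfloor$ disjoint adjacent pairs in $[1,r]$. Independently, each has $\sigma=(+1,-1)$ with probability $1/4$. On such a pair, this value is compatible with $\sigma_S$. Given $Y$, $\sigma$, and the other coordinates of $\sigma'$, the pair is therefore a cut with probability at least $c_0=1/(4\cdot27^2)$.

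It follows that $[1,r]$ has no cut with probability at most $(1-c_0/4)^{\lfloor r/2\rfloor}$. The same holds for $[-r,-1]$, which proves the lemma. ∎

## Appendix D: Proof of Lemma 7

For $e=(a,b)$ with $a<b$, let $\mathbf 1_e$ indicate that $a$ is the parent of $b$. Define
$$F_*(S)=\sum_e\mathbb E\big[\mathbb E[\sigma_0\mathbf 1_e\mid\sigma_S]^2\big].$$

We first compute $F_*$. Let $k=b-a$ and $j=|S\cap[a,b]|$. The event $\mathbf 1_e=1$ consists of two opposite label patterns on $[a,b]$. The term for $e$ vanishes unless $0\in[a,b]$ and $j\ge1$.

In that case, $\sigma_S$ fits one of the two patterns with probability $2^{1-j}$, and the conditional mean is then $\pm2^{j-k-1}$. The term thus equals $2^{j-1}4^{-k}$, which is at most $2^{-k-1}$. There are $k+1$ pairs of length $k$ whose interval contains zero. Therefore $F_*(S\cup E_r)\to F_*(S)$ uniformly in $S$, and
$$\mathbb EF_*(S_p)=\frac12\sum_{k\ge1}(k+1)\frac{(1+p)^k-(1-p)^k}{4^k}=\frac{96p}{(9-p^2)^2}.\tag{10}$$

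Next, fix $r$ and condition on $\sigma_{S\cup E_r}$. The posterior involves only the $2r+5$ responses in the window and its pads. Expanding (2) to first order gives
$$\mathbb E[\sigma_0\mid Y,\sigma_{S\cup E_r}]=\sum_{e=(a,b)}\mathbb E[\sigma_0\mathbf 1_e\mid\sigma_{S\cup E_r}]\,g(Y_a,Y_b)+O_r(\rho^2).$$
These responses have density $1+O_r(\rho)$ relative to independent draws from $\mu$. Under independent draws, the variables $g(Y_a,Y_b)$ are orthogonal and have second moment $\chi^2$. Hence
$$F(S\cup E_r)=\chi^2F_*(S\cup E_r)+O_r(\rho^3).$$
Since $\chi^2\ge\rho^2\min_y\mu(y)^2$, Lemma 6 lets us send first $\rho\to0$ and then $r\to\infty$. We obtain $F(S)/\chi^2\to F_*(S)$ uniformly in $S$.

Finally, let $\nabla_sF(S)=F(S\cup\{s\})-F(S\setminus\{s\})$. Monotonicity and Lemma 6 give
$$0\le\nabla_sF\le C\rho^2\beta^{|s|-1},\qquad|\nabla_s\nabla_{s'}F|\le C\rho^2\beta^{\max(|s|,|s'|)-1}.$$
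These bounds are summable. Differentiating the polynomials $f_r$ and letting $r\to\infty$ shows that $f$ is twice continuously differentiable, with
$$f'(p)=\sum_s\mathbb E\,\nabla_sF(S_p),\qquad f''(p)=\sum_{s\ne s'}\mathbb E\,\nabla_s\nabla_{s'}F(S_p).$$
In particular, $f'(0)=\kappa$.

After division by $\chi^2$, the bounds are uniform in $\rho$. They pass to $F_*$, so the same formulas hold for $F_*$. Dominated convergence now gives uniform convergence of $f/\chi^2$ and its first two derivatives to (10) and its derivatives. ∎
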